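\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algcompatible}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathrm{diff}_p}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\rd}{\mathrm{rand}}
\newcommand{\rent}{\mathrm{rent}}
\newcommand{\buy}{\mathrm{buy}}

\title{Optimal Loss Curves for Ski Rental with Distributional Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ski rental with buying cost $b$ when the algorithm receives a predicted distribution of the season length, at an unknown Earth Mover's distance $\eta$ from the true one. Cui and Dinitz achieved additive loss $O(\min\{\sqrt b\max(\eta,1),\,b\log b\})$ against the best policy for the true distribution. We improve this bound and determine the optimal dependence on $\eta$, with its leading constants. For every $0<C\le b/2$ we give a deterministic algorithm whose loss is at most $C$ when $\eta=0$, and for all $\eta$ is at most
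\[
\Bigl(1+O\bigl((C/b)^{1/4}\bigr)\Bigr)\Bigl(C+\frac{b\eta}{C+\eta}+\min\Bigl\{\eta,\ b\ln\frac bC\Bigr\}\Bigr).
\]
Randomization lowers the middle term to $b\bigl(1-\sqrt{C/(C+\eta)}\bigr)$. For $C=\sqrt b$ these bounds imply the earlier one, and they are smaller by a factor $\Theta(\log b)$ when $\sqrt b\log b\le\eta\le b$.

We also prove matching lower bounds for $1\ll C\ll b$. The deterministic curve is asymptotically optimal at each $\eta\ge C^2/b$. Neither curve can be lowered by a constant factor at one error value without being raised at another. Finally, we characterize the concave middle terms that can be attained, and find the exact randomized tradeoff between additive consistency and robustness when the latter is at least $b-1$.
\end{abstract}

\section{Introduction}

An algorithm with predictions \cite{LV} is usually judged by two numbers. Its \emph{consistency} measures its performance when the prediction is correct, and its \emph{robustness} measures its performance when the prediction is arbitrary. These are the endpoints of a curve that gives performance as a function of the prediction error. A learned prediction is rarely perfect or useless, so the rest of the curve matters too.

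Ski rental is the standard test case. A skier pays $1$ per day to rent, or $b$ once to buy, and does not know how long the season will last. Without predictions the best competitive ratios tend to $2$ for deterministic algorithms \cite{KMRS} and to $e/(e-1)$ for randomized ones \cite{KMMO}. Purohit, Svitkina and Kumar \cite{PSK} showed how to do better given an estimate of the season length.

Here the length is drawn from an unknown distribution $p$, and the algorithm sees a predicted distribution $\hat p$. Besbes, Ma and Mouchtaki \cite{BMM} treated the case where the Earth Mover's distance $\eta$ between them is known, and asked what can be achieved when it is not. Cui and Dinitz \cite{CD} gave an algorithm that does not know $\eta$ and has additive loss
\begin{equation}\label{eq:CD}
O\bigl(\min\{\sqrt b\,\max(\eta,1),\ b\log b\}\bigr).
\end{equation}
They showed that this has the right order at $\eta=\Theta(1)$ and, given consistency $O(\sqrt b)$, as $\eta\to\infty$.

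Between these two regimes \eqref{eq:CD} is not tight. We find the optimal curve up to a factor $1+o(1)$, at every consistency level $1\ll C\ll b$. The answer depends on whether randomization is allowed: over a wide range of errors, randomization halves the loss.

\section{Our results and contributions}

\subsection{Problem setup and definitions}

The buying cost is an integer $b\ge2$. The distributions $p$ and $\hat p$ have finite support in $\{1,2,\dots\}$. We write $T\sim p$, $\hat T\sim\hat p$, $Q_i=\Pr(T>i)$, $\hat Q_i=\Pr(\hat T>i)$ and $x_+=\max(x,0)$.

For a \emph{threshold} $K\in\{0,1,\dots,\infty\}$, the policy $A_K$ rents on the first $K$ days and then buys. On a season of length $t$ it pays
\[
f_K(t)=\min(t,K)+b\,\one[t>K].
\]
Its expected cost is
\begin{equation}\label{eq:cost}
c_p(K)=\E f_K(T)=\sum_{0\le i<K}Q_i+bQ_K ,
\end{equation}
and we put $OPT_p=\min_Kc_p(K)$. The Earth Mover's distance $EMD(\hat p,p)$ is the minimum of $\E|T-\hat T|$ over all couplings. As is standard on the line, it equals $\sum_i|Q_i-\hat Q_i|$.

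\paragraph{Benchmark: the loss curve.}
An algorithm maps $\hat p$ to a threshold $X$, which may be random. As in \cite{CD}, its additive loss is $\diff=\E\,c_p(X)-OPT_p$. Its \emph{loss curve} is the nondecreasing function
\[
L(\eta)=\sup\{\diff:\ \hat p,p\text{ with }EMD(\hat p,p)\le\eta\}.
\]
The consistency is $L(0)$ and the robustness is $\sup_\eta L(\eta)$. No algorithm is told $\eta$.

A \emph{shape} is a concave, nondecreasing, Lipschitz function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$. Given a target consistency $C$, a shape defines the curve
\[
\Phi_\varphi(\eta)=C+b\,\varphi(\eta/C)+\min\{\eta,\ b\ln(b/C)\}.
\]
We write $\Phi_\dt$ and $\Phi_\rd$ for the curves of the two shapes
\[
\varphi_\dt(u)=1-\frac1{1+u},\qquad \varphi_\rd(u)=1-\frac1{\sqrt{1+u}}.
\]

\subsection{Our results}

\paragraph{Main upper bound.}
Our main theorem achieves both curves.

\begin{thm}\label{thm:main}
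Let $0<C\le b/2$. There is a deterministic algorithm with $L(0)\le C$ and
\[
L(\eta)\le\Bigl(1+O\bigl((C/b)^{1/4}\bigr)\Bigr)\Phi_\dt(\eta)\qquad\text{for all }\eta\ge0.
\]
There is a randomized algorithm with the same guarantees for $\Phi_\rd$. The implied constant is absolute.
\end{thm}

The table compares the case $C=\sqrt b$ with \eqref{eq:CD}. The last two columns are correct up to a factor $1+o(1)$. By Theorem~\ref{thm:pointwise} below, all their entries are optimal for consistency $\sqrt b$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Error & Bound of \cite{CD} & Deterministic & Randomized\\
\hline
$1\ll\eta\ll\sqrt b$ & $O(\sqrt b\,\eta)$ & $\sqrt b\,\eta$ & $\frac12\sqrt b\,\eta$\\
$\sqrt b\ll\eta\le\sqrt b\ln b$ & $O(\sqrt b\,\eta)$ & $b$ & $b$\\
$\sqrt b\ln b\le\eta\le\frac12b\ln b$ & $O(b\log b)$ & $b+\eta$ & $b+\eta$\\
$\eta\ge\frac12b\ln b$ & $O(b\log b)$ & $\frac12b\ln b$ & $\frac12b\ln b$\\
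\hline
\end{tabular}
\end{center}

A bound of order $b+\eta$ is elementary, and the algorithm of \cite{CD} satisfies one as well. Reaching the optimal curve needs a different algorithm. For instance, at $\eta=\sqrt b$ theirs can lose $(1-o(1))b$ (Example~\ref{ex:CD}), while ours lose at most $(\frac12+o(1))b$ and $(1-\frac1{\sqrt2}+o(1))b$.

The algorithm has two new ingredients. It chooses a starting day by minimizing a Lipschitz \emph{lower} bound on the cost, so that the price $C$ of smoothing is paid only once. It then delays for about $C/q$ days on average, where $q$ is the predicted probability that the season is still running. In the randomized version, the law of the delay is a rescaled copy of the shape $\varphi$.

\paragraph{Robustness to outliers.}
A tiny mass that moves very far makes the Earth Mover's distance large. Our algorithms also satisfy an explicit bound in which long moves are capped. From now on,
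\[
R=b\ln(b/C)+b.
\]

\begin{thm}\label{thm:coupling}
Let $s=C$ for the deterministic algorithm of Theorem~\ref{thm:main}, and $s=2C$ for the randomized one. Then $\diff\le R$. Moreover, for every coupling of $T$ and $\hat T$, with $D=|T-\hat T|$,
\[
\diff\le C+\E\bigl[\,b\min\{1,D/s\}+\min\{D,R\}\bigr].
\]
\end{thm}

For example, let $C=\sqrt b$, and obtain $p$ from $\hat p$ by a transport of cost $O(1)$ followed by an arbitrary relocation of mass $1/(\sqrt b\ln b)$. The loss is then $O(\sqrt b)$, whereas \eqref{eq:CD} may give only $O(b\log b)$.

\paragraph{Lower bounds.}
The next two theorems are asymptotic. We let $b\to\infty$, allow $C$, $\eta$ and the algorithm to depend on $b$, and assume $1\ll C\ll b$. Here $x\ll y$ means $x/y\to0$. Shapes do not depend on $b$. Both theorems are proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:pointwise}
Consider an algorithm with $L(0)\le(1+o(1))C$.
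\begin{enumerate}
\item[(a)] If it is deterministic and $\eta\ge C^2/b$, then $L(\eta)\ge(1-o(1))\Phi_\dt(\eta)$.
\item[(b)] If it is randomized and $\eta\gg C^2/b$, then $L(\eta)\ge(\frac89-o(1))\Phi_\rd(\eta)$. If also $\eta\ll C$ or $\eta\gg C$, then $\frac89$ can be replaced by $1$.
\end{enumerate}
\end{thm}

In the excluded range $\eta=O(C^2/b)$, both curves are $\Theta(C)$. For $\eta=\Theta(C)$ the constant in (b) cannot always be $1$, because randomized algorithms can trade one error value against another (Example~\ref{ex:shape}). The following theorem describes these trades, and shows that both of our curves are Pareto-optimal over the whole range $\eta\ge0$.

Say that an algorithm \emph{attains} a curve $\Phi$ if $L(\eta)\le(1+o(1))\Phi(\eta)$ uniformly in $\eta\ge0$. Call a shape \emph{admissible} if
\begin{equation}\label{eq:adm}
\int_0^\infty\bigl(\mu-\varphi(u)\bigr)_+\,du\le\frac{\mu^2}{1-\mu}\qquad\text{for all }0<\mu<1.
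\end{equation}
For $\varphi_\rd$ the left side is $\int_0^\mu((1-y)^{-2}-1)\,dy$, so equality holds for every $\mu$.

\begin{thm}\label{thm:frontier}
Let $\varphi$ be a shape.
\begin{enumerate}
\item[(a)] Some deterministic algorithm attains $\Phi_\varphi$ if and only if $\varphi\ge\varphi_\dt$.
\item[(b)] Some randomized algorithm attains $\Phi_\varphi$ if and only if $\varphi$ is admissible.
\item[(c)] Every deterministic algorithm that attains $\Phi_\dt$ has $L(\eta)\ge(1-o(1))\Phi_\dt(\eta)$ uniformly in $\eta\ge0$. The same holds for randomized algorithms and $\Phi_\rd$.
\end{enumerate}
\end{thm}

If only the two endpoints of the curve matter, there is an exact answer, proved in Section~\ref{sec:tradeoff}.

\begin{thm}\label{thm:exact}
Let $C>0$, $\theta=b/(b-1)$ and $R^*(C)=\sum_{k\ge1}(1-C\theta^k/b)_+$. Every algorithm with consistency at most $C$ has robustness at least $R^*(C)$. Some randomized algorithm has consistency at most $C$ and robustness at most $\max\{R^*(C),b-1\}$.
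\end{thm}

Comparing the sum with an integral gives $R^*(C)=b\ln(b/C)-b+C-O(\ln(b/C))$ for $C\le b/2$. So the robustness $R$ of our main algorithm is optimal up to an additive $2b+O(\ln(b/C))$.

\subsection{Related work}

The closest work is that of Cui and Dinitz \cite{CD}, whose model we use and whose main theorem we strengthen. Their algorithm delays the optimal threshold for $\hat p$ by $\sqrt b$ days and truncates it once the predicted tail is small. They observed that the predicted tail must decay geometrically while renting remains optimal, and Lemma~\ref{lem:smooth}(b) is a version of that observation. Our geometric hard instances build on the one behind their $\Omega(b\log b)$ lower bound.

Delaying the purchase to absorb Wasserstein error goes back to Besbes, Ma and Mouchtaki \cite{BMM}, who obtain loss $O(\sqrt{b\eta}+\eta)$ when $\eta$ is known. Inequality~\eqref{eq:stable} below uses their shifting idea. Diakonikolas et al.\ \cite{DKTVZ} study ski rental given samples, and their policy also handles a known error in Kolmogorov distance (see \cite{BMM}).

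Kim and Fan \cite{KF} consider distributional advice of unknown quality with multiplicative guarantees. They analyze a clamped threshold against the hindsight optimum, and they optimize randomized policies under a constraint on the worst-case ratio. Geometric purchase laws like the one in Section~\ref{sec:tradeoff} appear there and in \cite{PSK}, and originate in \cite{KMMO}.

For point predictions, Elenter et al.\ \cite{EADL} proposed prescribing performance as a function of the error, and Benomar and Perchet \cite{BP} studied tradeoffs involving smoothness. Dinitz et al.\ \cite{DILMNV} used the Earth Mover's distance to measure the error of distributional predictions in binary search. Our proofs do not rely on results from any of these papers.

\section{Main algorithm}\label{sec:alg}

This section proves Theorems~\ref{thm:main} and~\ref{thm:coupling}. Fix $0<C\le b/2$. We treat the two versions of the algorithm together. The deterministic version uses $\varphi=\varphi_\dt$, and the randomized version uses any admissible shape $\varphi$.

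Let $\sigma$ be the right derivative of $\varphi$ at $0$. It equals $1$ for $\varphi_\dt$ and $1/2$ for $\varphi_\rd$. Since $\varphi(u)\le\sigma u$, the integral in \eqref{eq:adm} is at least $\mu^2/(2\sigma)$. Letting $\mu\to0$ shows that every admissible shape has $\sigma\ge1/2$. Finiteness of the integrals also gives $\varphi(u)\to1$ as $u\to\infty$. Set
\[
s=C/\sigma,\qquad U=\lceil b\ln(b/C)\rceil,\qquad H=U+b.
\]
Then $s\le2C\le b$ and $H-1\le R$. We abbreviate $\E g(\hat T)$ to $\hE g$.

\paragraph{Smoothed costs.}
For finite $K$ define
\[
m_K(t)=\min(t,K),\qquad r_K(t)=\min\{1,(t-K)_+/s\},\qquad h_K=m_K+b\,r_K .
\]
Thus $h_K$ spreads the purchase price over $s$ days. Also put $h_\infty=m_H$.

\paragraph{Delays.}
For $q\in(0,1]$ and $\mu=1-q$, we define a delay $Z_q$ and a function $F_q$ on $[0,\infty)$.
\begin{itemize}
\item In the deterministic version, $Z_q=C/q$ and $F_q(z)=\min\{1,qz/C\}$.
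\item In the randomized version, $F_q(z)=\min\{1,\varphi(\mu z/C)/\mu\}$ for $q<1$, and $F_1(z)=\min\{1,z/s\}$. The delay $Z_q$ has distribution function $F_q$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE Find $K^*\in\{0,\dots,U-1\}\cup\{\infty\}$ minimizing $\hE h_K$, and let $V$ be the minimum.
\IF{$K^*=\infty$}
\STATE Set $X=H-1$.
\ELSE
\STATE Set $q=\max\{\hat Q_{K^*},\,C/b\}$ and $X=K^*+\lfloor Z_q\rfloor$.
\ENDIF
\STATE Follow the policy $A_X$.
\end{algorithmic}
\end{algorithm}

We first record the properties of the delays and the smoothed costs. These give Theorem~\ref{thm:coupling}, which is already sharp for $\eta\ll C$ and for $\eta\gg C$. A separate estimate then handles $\eta$ near $C$.

\begin{lemma}\label{lem:delay}
The function $F_q$ is concave, nondecreasing and $(1/s)$-Lipschitz. Moreover,
\begin{enumerate}
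\item[(a)] $\E Z_q\le C/q$;
\item[(b)] $\Pr(Z_q<z)\le F_q(z)\le\min\{1,z/s\}$ for $z\ge0$;
\item[(c)] if $\mu=1-q>0$, then $\mu F_q(z/\mu)\le\varphi(z/C)$ for $z\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence and (b) follow from the definitions, because $q\le1$ and $\varphi$ is $\sigma$-Lipschitz.

In the deterministic version (a) is an equality. For (c), put $u=z/C$ and bound a minimum by a weighted average:
\[
\mu F_q(z/\mu)=\min\{\mu,qu\}\le\frac{u\cdot\mu+1\cdot qu}{u+1}=\varphi_\dt(u).
\]

In the randomized version (c) is immediate. We have $\E Z_1=s/2\le C$, and for $q<1$ admissibility gives
\[
\E Z_q=\int_0^\infty(1-F_q(z))\,dz=\frac C{\mu^2}\int_0^\infty(\mu-\varphi(u))_+\,du\le\frac Cq.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
The smoothed costs have the following properties.
\begin{enumerate}
\item[(a)] $f_K\ge h_K$ for all $K$, and $h_K\ge h_\infty$ for $K\ge U$. Hence $V\le\hE h_K\le c_{\hat p}(K)$ for all $K$.
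\item[(b)] $V\le\hE m_U+C$.
\item[(c)] If $K^*$ is finite, then $c_{\hat p}(K^*)\le V+s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For finite $K$ we have $r_K(t)\le\one[t>K]$, so $f_K\ge h_K$. Also $f_\infty\ge m_H$. Since $s\le b$, we have $h_K\ge m_{K+b}$ for finite $K$, and $m_{K+b}\ge m_H$ when $K\ge U$.

(b) Put $v_K=V-\hE m_K$. Part (a) and \eqref{eq:cost} give $v_K\le b\hat Q_K=b(v_K-v_{K+1})$. Thus $v_0\le b$ and $v_{K+1}\le(1-1/b)v_K$. It follows that $v_U\le be^{-U/b}\le C$.

(c) Write $K=K^*$. By (a),
\[
0\le\hE(h_{K+1}-h_K)=\hat Q_K-b\,\hE(r_K-r_{K+1}).
\]
For every integer $t$,
\[
\one[t>K]-r_K(t)\le s\bigl(r_K(t)-r_{K+1}(t)\bigr).
\]
Indeed, the right side is nonnegative, and the left side vanishes unless $1\le t-K<s$, in which case the right side equals $1$. Multiplying by $b$ and taking expectations gives $c_{\hat p}(K)-V\le s\hat Q_K\le s$.
\end{proof}

Next we bound the algorithm's cost from above by a Lipschitz function. Let $g=g^\rent+b\,g^\buy$, where
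\[
g^\rent(t)=\E\min(t,X),\qquad
g^\buy(t)=\begin{cases}F_q\bigl((t-K^*)_+\bigr)&\text{if }K^*<\infty,\\ \bigl(m_H(t)-m_U(t)\bigr)/b&\text{if }K^*=\infty.\end{cases}
\]

\begin{lemma}\label{lem:envelope}
We have $\E X\le H-1$, $\hE g\le V+C$, and $\E f_X(t)\le g(t)$ for every positive integer $t$. If $K^*$ is finite, then also $\hE g^\rent\le\hE m_{K^*}+C$.
\end{lemma}

\begin{proof}
Suppose $K^*=\infty$. Then $X=H-1$ and $g^\buy(t)=1$ for $t\ge H$, so $f_X\le g$. Since $V=\hE m_H$, Lemma~\ref{lem:smooth}(b) gives $\hE g\le V+(V-\hE m_U)\le V+C$.

Now suppose $K^*$ is finite. Then $\E X\le U-1+C/q\le H-1$. For integer $t$, Lemma~\ref{lem:delay}(b) gives
\[
\Pr(X<t)=\Pr(Z_q<t-K^*)\le g^\buy(t)\le r_{K^*}(t),
\]
so $\E f_X(t)\le g(t)$. From $\min(t,X)\le m_{K^*}(t)+Z_q\one[t>K^*]$ we get
\[
\hE g^\rent\le\hE m_{K^*}+\hat Q_{K^*}\,C/q\le\hE m_{K^*}+C.
\]
Together these two displays give $\hE g\le\hE h_{K^*}+C=V+C$.
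\end{proof}

The next proof applies to every admissible shape, with $s=C/\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Any threshold $X$ satisfies $\min(t,b)\le f_X(t)\le\min\{t+b-1,\,X+b\}$. Use the first upper bound when $t\le b$ and the second when $t>b$. This shows that every algorithm has
\begin{equation}\label{eq:robust}
\diff\le\max\{b-1,\ \E X\}.
\end{equation}
Lemma~\ref{lem:envelope} now gives $\diff\le R$.

By Lemma~\ref{lem:smooth}(a), the cost function of an optimal policy for $p$ is pointwise at least some $h\in\{h_0,\dots,h_{U-1},h_\infty\}$. Thus $\diff\le\E(g-h)(T)$. On the other hand, $\hE(g-h)\le(V+C)-V=C$.

Write $h=h^\rent+b\,h^\buy$, where $(h^\rent,h^\buy)$ is $(m_K,r_K)$ or $(m_H,0)$. Let $1\le x\le y$. The increments of $g^\rent$ and $h^\rent$ from $x$ to $y$ both lie in $[0,\min\{y-x,H-1\}]$. Those of $g^\buy$ and $h^\buy$ both lie in $[0,\min\{1,(y-x)/s\}]$. Two numbers in $[0,a]$ differ by at most $a$, so
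\[
\bigl|(g-h)(T)-(g-h)(\hat T)\bigr|\le\min\{D,R\}+b\min\{1,D/s\}.
\]
Taking expectations completes the proof.
\end{proof}

The following lemma explains why the delay depends on $q$. If $q$ is small, the delay is long, so moving mass past the purchase day is expensive. If $q$ is large, there is little mass to move.

\begin{lemma}\label{lem:middle}
If $EMD(\hat p,p)\le\eta$, then $\diff\le b\,\varphi(\eta/C)+4C+3\eta+2\sqrt{b\eta}$.
\end{lemma}

\begin{proof}
Fix a coupling with $\E D\le\eta$. Let $K$ be optimal for $p$, and put $d=\lfloor\sqrt{b\eta}\rfloor$. Pointwise,
\[
f_{K+d}(\hat T)\le f_K(T)+D+d+b\,\one[D\ge d+1].
\]
Markov's inequality and Lemma~\ref{lem:smooth}(a) give
\begin{equation}\label{eq:stable}
V\le OPT_{\hat p}\le OPT_p+\eta+2\sqrt{b\eta}.
\end{equation}
If $K^*=\infty$, then $g$ is $2$-Lipschitz. So $\E g(T)\le V+C+2\eta$, and the lemma follows.

Let $K^*$ be finite. We claim that
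\begin{equation}\label{eq:buy}
\E g^\buy(T)\le q+\varphi(\eta/C).
\end{equation}
This is trivial if $q=1$. Otherwise put $a=\Pr(\hat T\le K^*)$, so that $a\ge\mu=1-q>0$. On the event $\hat T\le K^*$ we have $g^\buy(T)\le F_q(D)$. Jensen's inequality on this event gives
\[
\E g^\buy(T)\le1-a\bigl(1-F_q(\eta/a)\bigr)\le1-\mu\bigl(1-F_q(\eta/\mu)\bigr).
\]
The second step holds because $a$ and $1-F_q(\eta/a)$ are both nonnegative and nondecreasing in $a$. Lemma~\ref{lem:delay}(c) now yields \eqref{eq:buy}.

Finally, $g^\rent$ is $1$-Lipschitz and $bq\le b\hat Q_{K^*}+C$. By Lemma~\ref{lem:envelope},
\[
\E g(T)\le\hE m_{K^*}+C+\eta+bq+b\varphi(\eta/C)\le c_{\hat p}(K^*)+2C+\eta+b\varphi(\eta/C).
\]
To conclude, apply Lemma~\ref{lem:smooth}(c), the bound $s\le2C$, and \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u=\eta/C$. Theorem~\ref{thm:coupling} gives
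\begin{equation}\label{eq:outer}
L(\eta)\le\min\bigl\{R,\ C+\eta+b\min(1,\sigma u)\bigr\},
\end{equation}
and in particular $L(0)\le C$. Define
\[
\epsilon=(C/b)^{1/4}<1,\qquad \omega=\max\Bigl\{\frac{\sigma\epsilon^2}{\varphi(\epsilon^2)},\ \frac1{\varphi(\epsilon^{-2})}\Bigr\}\ge1.
\]

\emph{Case 1: $u\le\epsilon^2$.} Concavity gives $\sigma u\le\omega\varphi(u)$. Also $\eta\le C\le b\ln(b/C)$. So \eqref{eq:outer} gives $L(\eta)\le\omega\Phi_\varphi(\eta)$.

\emph{Case 2: $u\ge\epsilon^{-2}$.} Here $1\le\omega\varphi(u)$. So \eqref{eq:outer} gives
\[
L(\eta)\le C+b+\min\{\eta,b\ln(b/C)\}\le\omega\Phi_\varphi(\eta).
\]

\emph{Case 3: $\epsilon^2\le u\le\epsilon^{-2}$.} Checking $u\le1$ and $u\ge1$ separately, and then using concavity, we find
\[
\frac{4C+3\eta+2\sqrt{b\eta}}b=4\epsilon^4+3\epsilon^4u+2\epsilon^2\sqrt u\le9\epsilon\min(u,1)\le\frac{9\epsilon}{\varphi(1)}\,\varphi(u).
\]
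So Lemma~\ref{lem:middle} gives $L(\eta)\le(1+9\epsilon/\varphi(1))\Phi_\varphi(\eta)$.

In all three cases,
\begin{equation}\label{eq:final}
L(\eta)\le\max\{\omega,\ 1+9\epsilon/\varphi(1)\}\cdot\Phi_\varphi(\eta).
\end{equation}
Since $1/\varphi_\dt(u)=(1+u)/u$ and $1/\varphi_\rd(u)=(1+u+\sqrt{1+u})/u$, both of these shapes have $\omega\le1+3\epsilon$.
\end{proof}

\section{Exact consistency vs.\ robustness tradeoff}\label{sec:tradeoff}

We now consider the two endpoints alone. The optimal algorithm follows the prediction until a random deadline. The hard prediction is a mixture of truncated geometric distributions.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound, let $y_k=\min\{1,C\theta^k/b\}$. Let $Y$ be a nonnegative integer random variable with $\Pr(Y<k)=y_k$ for $k\ge1$, so that $\E Y=R^*(C)$. Put
\[
e(t)=\E f_Y(t)-t=by_t-\sum_{k=1}^ty_k .
\]
Then $e(1)=(b-1)y_1\le C$ and $e(t+1)-e(t)=(b-1)y_{t+1}-by_t\le0$. Hence $e(t)\le C$ for all $t$.

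Let $\hat K$ be optimal for $\hat p$, and use the threshold $X=\min(Y,\hat K)$. For $t\le\hat K$ we have $\E f_X(t)=\E f_Y(t)\le f_{\hat K}(t)+C$. For $t>\hat K$ we have $f_X(t)\le\hat K+b=f_{\hat K}(t)$. So the consistency is at most $C$, and \eqref{eq:robust} gives the robustness bound.

For the lower bound, let $n$ be the number of positive terms in $R^*(C)$. We may assume $n\ge1$. Let $p^{(k)}$ be the distribution with tails $\theta^{-i}$ for $i<k$ and $0$ for $i\ge k$. By \eqref{eq:cost}, a threshold $K$ costs $b$ under $p^{(k)}$ if $K<k$, and costs $b-b\theta^{-k}$ otherwise. Take
\[
\hat p=\frac1W\sum_{k=1}^n\theta^kp^{(k)},\qquad W=\sum_{k=1}^n\theta^k.
\]
Then $c_{\hat p}(K)-OPT_{\hat p}=(b/W)(n-\min(K,n))$. Consistency therefore forces
\[
\E\min(X,n)\ge n-CW/b=R^*(C).
\]
If the true season has length $n+b$, the algorithm pays at least $\min(X,n)+b$, while $A_0$ pays $b$. So the loss is at least $R^*(C)$.
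\end{proof}

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

Throughout this appendix, $b\to\infty$, $1\ll C\ll b$, and the algorithm has $L(0)\le(1+o(1))C$. Any algorithm that attains a curve $\Phi_\varphi$ meets this condition, since $\Phi_\varphi(0)=C$. We write $x\sim y$ for $x/y\to1$.

To prove a bound uniformly in $\eta$, it suffices to prove it for every sequence $\eta=\eta(b)$. By passing to subsequences, we may assume that each of $\eta b/C^2$, $\eta/C$ and $\eta/b$ has a limit in $[0,\infty]$. For $\varphi\in\{\varphi_\dt,\varphi_\rd\}$ we have
\begin{equation}\label{eq:regimes}
\Phi_\varphi(\eta)\sim
\begin{cases}
C+\varphi'(0)\,b\eta/C&\text{if }\eta\ll C,\\
b\,\varphi(\eta/C)&\text{if }C^2/b\ll\eta\ll b,\\
b+\min\{\eta,b\ln(b/C)\}&\text{if }\eta=\Omega(b).
\end{cases}
\end{equation}

\subsection*{Three hard predictions}

The first prediction forces an early purchase. The truth then ends the season just after it.

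\begin{lemma}\label{lem:two}
Let $1/b<\mu<1$ and $q=1-\mu$. Let $\hat p$ have mass $\mu$ on day $1$ and mass $q$ on day $2b+1$. Let $X$ be the algorithm's threshold, let $\Delta\le L(0)$ be its loss when $p=\hat p$, and put $G(j)=\Pr(1\le X\le j)$. For every integer $1\le n\le b$,
\begin{equation}\label{eq:early}
\sum_{j=1}^n(1-G(j))\le\frac\Delta q+\frac{n\Delta}{\mu b-1}.
\end{equation}
If $w_1,\dots,w_n\ge0$ satisfy $\sum_jw_j\le\mu$ and $\sum_jjw_j\le\eta$, then
\begin{equation}\label{eq:move}
L(\eta)\ge\Delta-n+b\sum_{j=1}^nw_jG(j).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:cost}, threshold $1$ is optimal for $\hat p$ and costs $1+bq$. The excess cost of threshold $K$ is $\mu b-1$ for $K=0$, is $q(K-1)$ for $1\le K\le2b$, and is $qb$ for $K>2b$. Therefore
\[
\Pr(X=0)\le\frac\Delta{\mu b-1}\qquad\text{and}\qquad\sum_{j=1}^b\Pr(X>j)\le\frac\Delta q.
\]
Since $1-G(j)=\Pr(X=0)+\Pr(X>j)$, this proves \eqref{eq:early}.

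To obtain $p$, move mass $w_j$ from day $1$ to day $j+1$ for each $j$. The transport cost is at most $\eta$. The $j$th move raises the tails at $1,\dots,j$ by $w_j$, so the algorithm's cost rises by at least $b\sum_jw_jG(j)$. On the other hand,
\[
OPT_p\le c_p(n+1)\le1+n+bq=OPT_{\hat p}+n.
\]
This proves \eqref{eq:move}.
\end{proof}

When we specify only $w_n$ below, the other weights are zero.

\begin{Example}\label{ex:CD}
On this prediction with $\mu$ fixed, the main algorithm of \cite{CD} uses the threshold $n=1+\lfloor\sqrt b\rfloor$. Taking $w_n=\mu$ gives $L(\sqrt b)\ge\mu b-n$ for large $b$. Since $\mu<1$ is arbitrary, that algorithm has $L(\sqrt b)\ge(1-o(1))b$.
\end{Example}

For deterministic algorithms we can avoid the term $-n$ in \eqref{eq:move} by using a prediction with two optimal thresholds.

\begin{lemma}\label{lem:three}
Let the algorithm be deterministic, and let $J$ be an integer with $C\ll J\ll b$. There is an integer $1\le n\le(1+o(1))C$ such that, uniformly in $\eta\ge0$,
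\[
L(\eta)\ge(1-o(1))\bigl(n-1+\min\{J,\ b\eta/n\}\bigr).
\]
\end{lemma}

\begin{proof}
Put $q=1-J/b$, which tends to $1$. Let $\hat Q_i=q$ for $1\le i\le J$, let $\hat Q_i=q^2$ for $J<i\le J+2b$, and let $\hat Q_i=0$ afterwards. Thresholds $1$ and $J+1$ both cost $1+bq$, and
\[
c_{\hat p}(K)-(1+bq)=
\begin{cases}
J-1&\text{if }K=0,\\
q(K-1)&\text{if }1\le K\le J,\\
q^2(K-J-1)&\text{if }J<K\le J+2b,\\
q^2b&\text{if }K>J+2b.
\end{cases}
\]
For large $b$, consistency excludes the first and last cases. So $X=K+d$ with $K\in\{1,J+1\}$ and $d\ge0$, and the loss under $\hat p$ is at least $q^2d$. Put $n=d+1$. Then $n\le(1+o(1))C\le J$.

Day $K$ has predicted mass at least $qJ/b$. Move mass $w=\min\{qJ/b,\eta/n\}$ from day $K$ to day $X+1$. This has transport cost at most $\eta$, and it raises exactly the tails at $K,\dots,X$ by $w$. The algorithm's cost rises by $w(d+b)$. The other optimal threshold lies outside $[K,X]$, so its cost rises by at most $w(d+1)$. Hence $L(\eta)\ge q^2d+(b-1)w$.
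\end{proof}

The third prediction has mean $b$, yet forces a late purchase.

\begin{lemma}\label{lem:long}
If $\eta=\Omega(b)$, then $L(\eta)\ge(1-o(1))\bigl(b+\min\{\eta,b\ln(b/C)\}\bigr)$, even for a randomized algorithm.
\end{lemma}

\begin{proof}
Put $\Lambda=\ln(b/C)$, $\theta=b/(b-1)$, $a=\lceil b/\Lambda\rceil$ and $J=b-a$. Note that $\Lambda\to\infty$ and $a=o(b)$. Define
\[
k=\bigl\lfloor\min\{\eta-2a,\ (b-1)(\Lambda-3\ln\Lambda)\}\bigr\rfloor,\qquad K=J+k,\qquad\gamma=\frac a{2b}\,\theta^{-k}.
\]
Then $k>0$ for large $b$, and $K\sim b+\min\{\eta,b\Lambda\}$. Take the prediction with tails
\[
\hat Q_i=\begin{cases}
1&\text{if }i<J,\\
(a/b)\,\theta^{-(i-J)}&\text{if }J\le i<K,\\
\gamma&\text{if }K\le i<K+2b,\\
0&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:cost}, a threshold $i<J$ costs $i+b$, and every threshold in $[J,K)$ costs $b$. Threshold $K+d$ costs $b-b\gamma+d\gamma$ for $0\le d<2b$, and all later thresholds cost $b$. So every threshold outside $[K,K+a)$ has excess cost at least $a\gamma$.

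Since $\theta^{-k}\ge e^{-k/(b-1)}\ge\Lambda^3C/b$, we have $a\gamma\ge\Lambda C/2$. Consistency and Markov's inequality give $\Pr(K\le X<K+a)=1-o(1)$.

Let $p$ be the point mass on day $K+a$. Comparing tails,
\[
EMD(\hat p,p)\le(K+a-J)+2b\gamma\le k+2a\le\eta.
\]
With probability $1-o(1)$ the algorithm pays at least $K+b$, whereas $OPT_p\le b$. As $K=\Omega(b)$, the loss is at least $(1-o(1))K$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:pointwise}}

\begin{proof}
We distinguish four cases, and compare with \eqref{eq:regimes} in each.

\emph{Case 1: $C^2/b\le\eta=O(C^2/b)$.} This case concerns only part (a). Apply Lemma~\ref{lem:three}. The function $x+b\eta/x$ is decreasing on $(0,C]$, and $n\le(1+o(1))C$. So
\[
n+b\eta/n\ge(1-o(1))(C+b\eta/C).
\]
Since $J\gg C+b\eta/C\gg1$, the lemma gives $L(\eta)\ge(1-o(1))(C+b\eta/C)$.

\emph{Case 2: $C^2/b\ll\eta=O(C)$.} Put $u=\eta/C$. We apply Lemma~\ref{lem:two} with $\mu=\Theta(u)$, $q=\Theta(1)$ and $n=\Theta(C)$. For such choices, both $n$ and $\Delta$ are $o(\mu b)$.

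For (a), fix $\delta>0$, and take $\mu=u/(1+u)$ and $n=\lceil(1+\delta)C/q\rceil$. For large $b$ the right side of \eqref{eq:early} is less than $n$. So $G(n)>0$, and determinism gives $G(n)=1$. Take $w_n=\eta/n$, which is at most $qu=\mu$. Then \eqref{eq:move} gives
\[
L(\eta)\ge\frac{b\eta}n-n=(1-o(1))\frac{b\,\varphi_\dt(u)}{1+\delta}.
\]
Now let $\delta\to0$.

For (b), put $\rho=\sqrt{1+2u}$, $\mu=1-1/\rho$ and $n=\lfloor C\rho(\rho+1)\rfloor-1$. Take $w_j=\mu/n$ for all $j$. Then $\sum_jjw_j=\mu(n+1)/2\le C(\rho^2-1)/2=\eta$. Combining \eqref{eq:early} and \eqref{eq:move},
\[
L(\eta)\ge b\mu\Bigl(1-\frac\Delta{qn}-\frac\Delta{\mu b-1}\Bigr)-n\ge b\mu\Bigl(1-\frac1{\rho+1}-o(1)\Bigr)=(1-o(1))\,b\lambda,
\]
where $\lambda=\lambda(u)=(\rho-1)/(\rho+1)$. Since $1+u=(1+\lambda^2)/(1-\lambda)^2$,
\[
\varphi_\rd(u)=1-\frac{1-\lambda}{\sqrt{1+\lambda^2}}\le1-(1-\lambda)\Bigl(1-\frac{\lambda^2}2\Bigr)=\lambda\Bigl(1+\frac{\lambda(1-\lambda)}2\Bigr).
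\]
The last factor is at most $9/8$, and it tends to $1$ if $u\to0$.

\emph{Case 3: $C\ll\eta\ll b$.} For every fixed $u>0$, monotonicity and Case 2 give $L(\eta)\ge L(uC)\ge(1-o(1))b\lambda(u)$. Since $\lambda(u)\to1$ as $u\to\infty$, we get $L(\eta)\ge(1-o(1))b$.

\emph{Case 4: $\eta=\Omega(b)$.} This is Lemma~\ref{lem:long}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:frontier}}

\begin{proof}
\emph{Part (a).} Sufficiency follows from Theorem~\ref{thm:main}. For necessity, apply Theorem~\ref{thm:pointwise}(a) at $\eta=uC$ with $u>0$ fixed, and note that $\Phi_\varphi(uC)=b(\varphi(u)+o(1))$.

\emph{Part (b).} For an admissible shape, $\varphi(u)/u\to\sigma$ as $u\to0$ and $\varphi(u)\to1$ as $u\to\infty$. So the factor in \eqref{eq:final} tends to $1$, and Algorithm~\ref{alg:main} attains $\Phi_\varphi$.

Conversely, suppose that an algorithm attains $\Phi_\varphi$. Fix $\mu\in(0,1)$ and use the prediction of Lemma~\ref{lem:two}. For $x>0$ define
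\[
G_b(x)=G(\lceil xC\rceil),\qquad\Psi_\mu(x)=\min\{1,\varphi(\mu x)/\mu\}.
\]
Fix $x$, and apply \eqref{eq:move} with $n=\lceil xC\rceil$ and $w_n=\mu$. This gives
\[
b\mu G_b(x)\le L(\mu n)+n\le b\bigl(\varphi(\mu x)+o(1)\bigr),
\]
so $\limsup_bG_b(x)\le\Psi_\mu(x)$. For fixed $M$, inequality \eqref{eq:early} with $n=\lceil MC\rceil$ gives
\[
\int_0^M(1-G_b(x))\,dx\le\frac\Delta{qC}+o(1).
\]
Apply Fatou's lemma and then let $M\to\infty$. We obtain
\begin{equation}\label{eq:fatou}
\int_0^\infty(1-\Psi_\mu(x))\,dx\le\int_0^\infty\bigl(1-\limsup_bG_b(x)\bigr)\,dx\le\liminf_b\frac\Delta{qC}\le\frac1q.
\end{equation}
The substitution $u=\mu x$ turns the outer inequality into \eqref{eq:adm}.

\emph{Part (c), deterministic algorithms.} By Theorem~\ref{thm:pointwise}(a), only $\eta\le C^2/b$ remains. Take $n$ from Lemma~\ref{lem:three}. Since $L(C^2/b)\le(2+o(1))C$ and $J\gg C$, that lemma gives $n+C^2/n\le(2+o(1))C$. This forces $n\sim C$. The same lemma then gives $L(\eta)\ge(1-o(1))(C+b\eta/C)$ for all $\eta\le C^2/b$.

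\emph{Part (c), randomized algorithms.} For $\varphi=\varphi_\rd$, the first integral in \eqref{eq:fatou} equals $1/q$. So every inequality there is an equality, and this remains true along any subsequence of values of $b$. In particular $\Delta\sim C$.

We claim that $G_b(x)\to\Psi_\mu(x)$ for every $x>0$. If not, then $G_b(x_0)\le\Psi_\mu(x_0)-2\delta$ along a subsequence, for some $x_0,\delta>0$. Each $G_b$ is nondecreasing and $\Psi_\mu$ is continuous. So along that subsequence, $G_b\le\Psi_\mu-\delta$ on a fixed interval to the left of $x_0$. This makes the first inequality in \eqref{eq:fatou} strict, a contradiction.

Theorem~\ref{thm:pointwise}(b) covers $\eta\gg C$. Suppose next that $\eta/C\to u\in(0,\infty)$. Fix $\mu\in(\varphi_\rd(u),1)$ and $0<x<u/\mu$. With $n=\lceil xC\rceil$ and $w_n=\mu$, inequality \eqref{eq:move} gives, for large $b$,
\[
L(\eta)\ge b\mu G_b(x)-n=(1-o(1))\,b\,\varphi_\rd(\mu x).
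\]
Letting $x\to u/\mu$ gives the required bound.

Finally, suppose that $\eta\ll C$. Take $\mu=1/2$ and fix $x\in(0,1)$. With $n=\lceil xC\rceil$ and $w_n=\eta/n=o(1)$, inequality \eqref{eq:move} gives
\[
L(\eta)\ge\Delta-n+\frac{b\eta}nG_b(x)\ge(1-o(1))\Bigl((1-x)C+\frac{b\eta}C\cdot\frac{\Psi_\mu(x)}x\Bigr).
\]
As $x\to0$ we have $\Psi_\mu(x)/x\to1/2$. Hence $L(\eta)\ge(1-o(1))(C+b\eta/(2C))$, which matches \eqref{eq:regimes}.
\end{proof}

\begin{Example}\label{ex:shape}
Let $\varphi(u)=\min\{1,\ 3u,\ \frac13+\frac u{20}\}$. The integral in \eqref{eq:adm} is at most $\mu^2/6+10(\mu-\frac13)_+^2$. For $\mu\ge\frac13$,
\[
\mu^2-12\bigl(\mu-\tfrac13\bigr)^2(1-\mu)=\tfrac13(3\mu-2)^2(4\mu-1)\ge0.
\]
So the integral is at most $(\frac16+\frac56)\mu^2/(1-\mu)$, and $\varphi$ is admissible. But $\varphi(4)=\frac8{15}<1-\frac1{\sqrt5}=\varphi_\rd(4)$. By Theorem~\ref{thm:frontier}, a randomized algorithm can therefore beat $\Phi_\rd$ at $\eta=4C$, though only by exceeding it elsewhere.
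\end{Example}

\end{document}
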